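\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eop}{\hfill$\square$}

\begin{document}

\title{Weak-correlation expansion for bilinear and polynomial
Markov chains of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The aim of this paper is to decide whether the weak-correlation
expansion for high-order Markov chains converges uniformly in the
memory length. We consider finite-alphabet chains whose conditional
probabilities are polynomials of degree at most $d$, $d\geq2$, in the
indicators of the previous symbols, or uniform limits of such
polynomials; $d=2$ gives the bilinear chain. If the maximal deviations
of these probabilities from those of a Bernoulli scheme add up to less
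than $1/[32d(d+1)^2]$, then the stationary law is unique and the
expansions of all correlation functions converge. So does the
expansion of the entropy, if the relative deviations from the letter
frequencies are below the same threshold. The threshold depends on
neither the memory length nor the alphabet. Conversely, we construct
strictly positive chains of infinite order with two stationary laws: a
bilinear one on four letters and, for large $d$, binary ones with
deviations $O(d^{-2})$.
\end{abstract}

\maketitle

In Ref.~\cite{MU}, Melnik and Usatenko calculated the entropy of the
bilinear Markov chain to second order in the deviation $\Delta_\alpha$
of the conditional probability from the letter frequency $p_\alpha$.
Their hypothesis is $|\Delta_\alpha|\ll p_\alpha$, and the chains they
have in view have a very large memory length $N$. The term of order
$j$ in such an expansion is a sum over $j$ positions, each with about
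$N$ possible values. Does the series converge at an amplitude that is
independent of $N$? And can a bilinear memory, if it is long enough,
produce a phase transition? We show that the answer to both questions
is yes. For chains of degree $d$, the amplitude at which uniqueness
first fails lies between constant multiples of $d^{-3}$ and $d^{-2}$;
the exact exponent is left open. Appendix~A describes the examples,
and Appendix~B proves that a long feedback produces two phases.

\section{Polynomial Markov chains}

Let the symbols $a_i$ belong to an alphabet $\mathcal{A}$ of
$m<\infty$ letters, and write $a_i^j$ for the word $a_i,\ldots,a_j$.
A function of finitely many symbols has \emph{degree} at most $d$ if it
is a sum of functions each of which depends on at most $d$ symbols.
Equivalently, it is a polynomial of degree at most $d$ in the
Kronecker symbols $\delta(a_i,\beta)$. A function of the infinite past
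has degree at most $d$ if it is a uniform limit of such functions. In
particular, it is continuous.

A \emph{chain of degree at most $d$} is given by a conditional
probability distribution function (CPDF)
\begin{equation}\label{cpdf}
P(a_i=\alpha|a_{-\infty}^{i-1})
=p_\alpha+\Delta_\alpha(a_{-\infty}^{i-1}),
\end{equation}
where $p$ is a probability vector, each $\Delta_\alpha$ has degree at
most $d$, and $\sum_\alpha\Delta_\alpha=0$. The chain has order $N$ if
$\Delta$ depends on the last $N$ symbols only. The cases $d=1$ and
$d=2$ are the additive and bilinear chains; higher degrees were
considered in Ref.~\cite{MU2}. By compactness, at least one stationary
law obeys Eq.~\eqref{cpdf}. We define the \emph{amplitude} and the
threshold
\begin{equation}\label{amp}
\|\Delta\|=\sum_{\alpha\in\mathcal{A}}\sup|\Delta_\alpha|,\qquad
\varepsilon_d=\frac{1}{32\,d\,(d+1)^2}.
\end{equation}
The condition $|\Delta_\alpha|\leq\varepsilon p_\alpha$ implies
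$\|\Delta\|\leq\varepsilon$. Throughout, $d\geq2$.

The standard uniqueness criteria are of two kinds. The first restricts
the variation $\mathrm{var}_n$, that is, the largest change of $\ln P$
caused by the symbols at distances greater than $n$. It suffices that
$\sum\mathrm{var}_n^2<\infty$~\cite{JO}, or that
$\limsup\sqrt n\,\mathrm{var}_n<2$~\cite{BCJO}. The second is the
one-sided Dobrushin condition~\cite{FM} for a continuous CPDF,
\begin{equation}\label{dob}
\sum_{r\geq1}\delta_r<1,
\end{equation}
where $\delta_r$ is the largest change of the law of $a_i$, in total
variation, caused by changing $a_{i-r}$ alone. The classical proofs of
high-temperature analyticity likewise assume absolutely summable
interactions~\cite{Israel}.

None of these conditions follows from a small amplitude, because the
terms of a polynomial can cancel. Appendix~A gives bilinear chains of
arbitrarily small amplitude for which the sum in Eq.~\eqref{dob} is
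infinite and $\mathrm{var}_n$ decays arbitrarily slowly. We therefore
need an estimate that never takes absolute values of the coefficients.

\section{Complex conditional probabilities}

Convergence of a series in $\Delta$ follows from a bound at complex
$\Delta$. The weights of words are then complex, and the sum of their
moduli can grow exponentially with the length. Nevertheless, the
averages of low-degree functions stay bounded.

\begin{theorem}\label{t1}
Let $p$ be a probability vector. For $i=1,\ldots,n$, let
$\Delta_{i,\alpha}(a_1^{i-1})$ be complex functions of degree at most
$d$ with $\sum_\alpha\Delta_{i,\alpha}=0$ and
$\|\Delta_i\|\leq\varepsilon_d$. Then every function $G(a_1^n)$ of
degree at most $k$ satisfies
\begin{equation}\label{main}
\Big|\sum_{a_1^n}G\prod_{i=1}^n
(p_{a_i}+\Delta_{i,a_i})\Big|\leq25^{k/d}\max|G|.
\end{equation}
\end{theorem}

In the proof we allow each symbol, with probability $q$, to take an
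intermediate value between two letters. For $q>0$ a small complex
perturbation can be absorbed by moving this value into the complex
plane. The degree bound then lets us return to $q=0$.

The first idea is related to the representation of complex weights by
positive measures on a complexified space~\cite{Wein}. The reduction
to a polynomial in one variable is in the spirit of
Refs.~\cite{NS,FHKL}. Markov chains with complex weights were treated
in Ref.~\cite{LWYY} by a percolation argument, which needs a bounded
number of neighbors.

\emph{Proof.} We may assume $|G|\leq1$.

\emph{Reduction to two letters.} Put
$\pi_{i,\alpha}=\max|\Delta_{i,\alpha}|/\|\Delta_i\|$, or $\pi_i=p$ if
$\Delta_i=0$. Draw independent letters $\beta_i$ with law $p$ and
$\gamma_i$ with law $\pi_i$. For $x\in\{0,1\}^n$, let $a_i=\beta_i$ if
$x_i=0$ and $a_i=\gamma_i$ if $x_i=1$, and set
\[
g_i(x_1,\ldots,x_{i-1})=
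\frac{\Delta_{i,\gamma_i}(a_1^{i-1})}
{\varepsilon_d\,\pi_{i,\gamma_i}}.
\]
For fixed $\beta$ and $\gamma$, the functions $G$ and $g_i$ are
multilinear polynomials in $x$ of degrees at most $k$ and $d$. Their
moduli are at most $1$ on $\{0,1\}^n$, and hence on $[0,1]^n$. For any
function $\phi$ on $\mathcal{A}$, averaging over $\beta_i,\gamma_i$
gives
\begin{multline}\label{red}
\E\big\{\phi(\beta_i)+\varepsilon_d\,g_i
[\phi(\gamma_i)-\phi(\beta_i)]\big\}\\
=\sum_\alpha(p_\alpha+\Delta_{i,\alpha})\phi(\alpha).
\end{multline}

Let $s(\theta)=(1-\cos\theta)/2$. For a polynomial
$\Phi(x_1,\ldots,x_i)$, not necessarily multilinear, define a
polynomial in $x_1,\ldots,x_{i-1}$ by
\begin{multline}\label{L}
L_i\Phi=(1-q)\Phi|_{x_i=0}
+\frac q\pi\int_0^\pi\Phi|_{x_i=s(\theta)}\,d\theta\\
+z\,g_i\,\big(\Phi|_{x_i=1}-\Phi|_{x_i=0}\big).
\end{multline}
Put $\Psi(q,z)=L_1\cdots L_nG$. Applying Eq.~\eqref{red} for
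$i=n,\ldots,1$, we see that the sum in Eq.~\eqref{main} is the average
of $\Psi(0,\varepsilon_d)$ over $\beta$ and $\gamma$. It is enough to
bound this number for fixed $\beta$ and $\gamma$.

\emph{Growth off the real cube.} Let
$\Omega=\{s(\theta):|\mathrm{Im}\,\theta|\leq1/d\}$, a filled ellipse
with foci $0$ and $1$. When all the variables lie in $\Omega$,
\begin{equation}\label{BW}
|G|\leq e^{k/d},\qquad|g_i|\leq e.
\end{equation}
This is a case of the Bernstein--Walsh--Siciak
inequality~\cite{Siciak}; we recall the argument. The maximum of $|G|$
on $\Omega^n$ is attained at a point $x_j=s(\theta_j+\mathrm{i}/d)$
with real $\theta_j$. The function
\[
e^{\mathrm{i}kw}\,G\big(s(\theta_1+w),\ldots,s(\theta_n+w)\big)
\]
is a polynomial in $e^{\mathrm{i}w}$ whose modulus is at most $1$ for
real $w$. By the maximum principle the same holds at $w=\mathrm{i}/d$.
This proves the bound for $G$, and $g_i$ is treated in the same way.

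\emph{The bound for positive $q$.} Suppose that
\begin{equation}\label{cone}
0<q\leq1,\qquad|z|\leq\frac{q}{2\pi ed},
\end{equation}
and let $|\Phi|\leq1$ on $\Omega^i$. Fix $x_1,\ldots,x_{i-1}\in\Omega$
and put $\psi(\theta)=\Phi|_{x_i=s(\theta)}$. Then
\[
L_i\Phi=(1-q)\psi(0)+\frac q\pi\int_0^\pi
\Big[\psi+\frac{\pi zg_i}{q}\,\psi'\Big]d\theta .
\]
We have $|\psi|\leq1$ in the disc of radius $1/d$ about any real
$\theta$. The Schwarz--Pick lemma therefore gives, for real $\theta$,
\[
|\psi'|\leq d\,(1-|\psi|^2)\leq2d\,(1-|\psi|).
\]
Since $|\pi zg_i/q|\leq1/(2d)$, the integrand has modulus at most $1$.
Thus $L_i$ does not increase the maximum modulus, and under
condition~\eqref{cone}
\begin{equation}\label{pos}
|\Psi(q,z)|\leq e^{k/d}.
\end{equation}

\emph{The degree in $q$.} Write $L_i=V_i+qV_i'+zg_iV_i''$. Here $V_i$
is evaluation at $x_i=0$, while $V_i'$ and $V_i''$ are linear
functionals in the variable $x_i$ that annihilate constants. The
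factor $g_i$ commutes with the functionals acting on $x_i,\ldots,x_n$.
Hence the coefficient of $q^lz^j$ in $\Psi$ is a sum over disjoint sets
$I',I''$ of sizes $l,j$, in which the corresponding product of
functionals is applied to $G\prod_{i\in I''}g_i$. This polynomial has
degree at most $k+dj$, and one of its monomials contributes only if it
contains every $x_i$ with $i\in I'\cup I''$. So $q^lz^j$ occurs in
$\Psi$ only if
\begin{equation}\label{newton}
l\leq k+(d-1)j.
\end{equation}

\emph{Return to $q=0$.} Let $\rho=(d-1)/(d+1)$ and
\[
q(\zeta)=\frac{(\zeta-\rho)(1-\rho\zeta)}{(1+\rho)^2\,\zeta},\quad
z(\zeta)=\frac{\zeta^{d-1}(1-\rho\zeta)^2}{2\pi ed\,(1+\rho)^2}.
\]
For $|\zeta|=1$ we have $q(\zeta)=|1-\rho\zeta|^2/(1+\rho)^2$, so
condition~\eqref{cone} holds. At $\zeta=\rho$ we have $q=0$ and, since
$\rho^{d-1}\geq e^{-2}$,
\[
z(\rho)=\frac{\rho^{d-1}(1-\rho)^2}{2\pi ed}
\geq\frac{2}{\pi e^3d(d+1)^2}>\varepsilon_d .
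\]
By Eq.~\eqref{newton}, the function
\[
\zeta^k\,\Psi\big(q(\zeta),\,\varepsilon_d\,z(\zeta)/z(\rho)\big)
\]
is a polynomial in $\zeta$. By Eq.~\eqref{pos}, its modulus on the
unit circle is at most $e^{k/d}$. The maximum principle at
$\zeta=\rho$ gives
$|\Psi(0,\varepsilon_d)|\leq(e\rho^{-d})^{k/d}$. Finally,
$\rho^{-d}\leq9$ for $d\geq2$, and $9e<25$. \eop

\section{Correlation functions and loss of memory}

We return to the homogeneous CPDF~\eqref{cpdf}, still allowing
$\Delta$ to be complex. Fix an initial past $a_{-\infty}^0=b$ and put
\[
\langle G\rangle_{\Delta}^{n,b}=\sum_{a_1^n}G(a_{-\infty}^n)
\prod_{i=1}^n\big[p_{a_i}+\Delta_{a_i}(a_{-\infty}^{i-1})\big].
\]
The symbolic correlation functions of order $k$ correspond to products
$G$ of $k$ factors $\delta(a_i,\beta)-p_\beta$. Such a product has
degree at most $k$, whatever the distances between its symbols.

\begin{theorem}\label{t2}
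Let $\Delta$ have degree at most $d$, with
$\sum_\alpha\Delta_\alpha=0$ and $\|\Delta\|<\varepsilon_d$. Let $G$
have degree at most $k$, and put $M=25^{k/d}\sup|G|$.

(i) As $n\to\infty$, $\langle G\rangle_\Delta^{n,b}$ tends, uniformly
in $b$, to a limit $\langle G\rangle_\Delta$ independent of $b$. If
$\Delta$ and $G$ depend on the last $N$ symbols only, then
\begin{equation}\label{mix}
\big|\langle G\rangle_\Delta^{n,b}-\langle G\rangle_\Delta\big|
\leq2M\,(\|\Delta\|/\varepsilon_d)^{\lfloor n/N\rfloor}.
\end{equation}

(ii) The function $z\mapsto\langle G\rangle_{z\Delta}$ is holomorphic
and bounded by $M$ for $|z|<\varepsilon_d/\|\Delta\|$. Thus
$\langle G\rangle_\Delta$ is the sum of its expansion in powers of
$\Delta$, and the term of order $j$ has modulus at most
$M(\|\Delta\|/\varepsilon_d)^j$.

(iii) If $p_\alpha+\Delta_\alpha\geq0$ for all $\alpha$, then exactly
one law on two-sided sequences obeys Eq.~\eqref{cpdf}. It is
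stationary and mixing, and its averages are $\langle G\rangle_\Delta$.
\end{theorem}

\emph{Proof.} By Theorem~\ref{t1},
$|\langle G\rangle_{\Delta'}^{n,b}|\leq M$ for every $\Delta'$ of
degree at most $d$ with zero sum and $\|\Delta'\|\leq\varepsilon_d$.

First let $\Delta$ and $G$ have finite order $N$. The coefficient of
$z^j$ in $\langle G\rangle_{z\Delta}^{n,b}$ is a sum over the positions
$i_1>\dots>i_j$ at which $p$ is replaced by $\Delta$. A term vanishes
unless $i_1>n-N$ and $i_{l+1}\geq i_l-N$ for all $l$. Indeed,
otherwise some letter $a_{i_l}$ occurs only as the subscript of its own
factor $\Delta$, and the sum over this letter is zero. The surviving
terms involve only positions greater than $n-(j+1)N$. For
$j<\lfloor n/N\rfloor$ the coefficient is therefore independent of $b$
and does not change when $n$ increases.

Consequently, for $n'\geq n$ the polynomial
$\langle G\rangle_{z\Delta}^{n,b}-\langle G\rangle_{z\Delta}^{n',b'}$
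has a zero of order at least $\lfloor n/N\rfloor$ at $z=0$. It is
bounded by $2M$ for $|z|\leq\varepsilon_d/\|\Delta\|$. The Schwarz
lemma gives the convergence and Eq.~\eqref{mix}.

In general, approximate $\Delta$ and $G$ uniformly by freezing all but
the last $N$ symbols. This increases neither degrees nor norms. By the
Cauchy inequality, replacing $\Delta$ by its approximation $\Delta'$
changes $\langle G\rangle_\Delta^{n,b}$ by at most
$M\|\Delta-\Delta'\|/(\varepsilon_d-\|\Delta\|)$. Replacing $G$ by $G'$
then changes it by at most $25^{k/d}\sup|G-G'|$. Both bounds are
independent of $n$ and $b$, so (i) follows.

Statement (ii) follows from (i) by Vitali's theorem and the Cauchy
inequalities. For (iii), every function of finitely many symbols has
finite degree. By (i), its conditional mean given a remote past tends
uniformly to a constant that depends only on the CPDF. This determines
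the law and proves mixing. \eop

\section{Coexistence of phases}

A strictly positive additive chain has one stationary law at any
amplitude (Appendix~A). This is no longer true in degree two.

\begin{theorem}\label{t3}
Each of the following classes contains a strictly positive CPDF of
infinite order with at least two stationary laws:

(i) bilinear chains on four letters;

(ii) binary chains of degree at most $d$ with $\|\Delta\|\leq C_0/d^2$
for a suitable $p$;

(iii) binary chains of degree at most $d$ with $p_\alpha=1/2$ and
$|\Delta_\alpha|\leq(C_0/d)\,p_\alpha$.

\noindent In (ii) and (iii), $C_0$ is an absolute constant and $d$ is
any sufficiently large integer.
\end{theorem}

Thus $\varepsilon_d$ in Theorem~\ref{t2} cannot be raised by more than
a factor of order $d$. Without a bound on the degree, no amplitude is
small enough.

The first positive continuous CPDF with two stationary laws is due to
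Bramson and Kalikow~\cite{BK}. It uses majority rules on longer and
longer blocks, as does the example of Ref.~\cite{BHS}, so it has no
finite degree. Further examples were given in
Refs.~\cite{Lacroix,Hulse}. In the model of Ref.~\cite{BHS}, smoothing
the majority rule restores uniqueness~\cite{DF}. We keep the hierarchy
of scales of Ref.~\cite{BK}, but we use a single local nonlinearity and
let all the long scales enter linearly.

Let $\mathcal{A}=\{0,\ldots,m-1\}$. Take stochastic matrices $P^0$ and
$P^1$ with all entries at least $\eta>0$. Assume that, for every
nondecreasing $\phi$ on $\mathcal{A}$, the functions $P^0\phi$ and
$P^1\phi$ are nondecreasing and
\begin{equation}\label{mono}
P^1\phi-P^0\phi\geq\eta\,(\max\phi-\min\phi).
\end{equation}
Let $f_i=f(a_{i-n_0+1}^i)$, where $f$ is nondecreasing in each symbol,
$\min f=0$ and $\max f=1$. Denote by $R_0(u)$ the stationary mean of
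$f$ for the one-step chain with matrix $P^u=(1-u)P^0+uP^1$.

\begin{proposition}\label{p1}
Suppose that
\begin{equation}\label{gain}
R_0'(u_0)\min(u_0,1-u_0)>1
\end{equation}
for some $u_0\in(0,1)$. Then there are numbers $c,w_r\geq0$ with
$c+\sum_rw_r\leq1$ such that the CPDF
\begin{equation}\label{feed}
P^{u_i}(a_{i-1},\alpha),\qquad u_i=c+\sum_{r\geq1}w_rf_{i-r},
\end{equation}
has two stationary laws with different means of $f$.
\end{proposition}

The proposition is proved in Appendix~B. The last three models of
Appendix~A satisfy its hypotheses and give the three parts of
Theorem~\ref{t3}.

\section{Entropy of a weakly correlated chain}

From now on, as in Ref.~\cite{MU}, the numbers $p_\alpha>0$ are the
letter frequencies of the stationary chain. The source entropy is
\begin{equation}\label{ent}
h=-\overline{\sum_\alpha(p_\alpha+\Delta_\alpha)
\log_2(p_\alpha+\Delta_\alpha)},
\end{equation}
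where the bar denotes the stationary average. For a chain of order $N$
it equals the conditional entropy $h_L$ of a symbol given $L\geq N$
previous ones. Put $h_0=-\sum_\alpha p_\alpha\log_2p_\alpha$, and let
$\langle\cdot\rangle_0$ be the average over the Bernoulli scheme with
law $p$.

\begin{theorem}\label{t4}
Let a stationary chain have degree at most $d$, finite or infinite
order, and letter frequencies $p_\alpha>0$. Suppose that
$|\Delta_\alpha|\leq\varepsilon p_\alpha$ with
$0<\varepsilon<\varepsilon_d$. Then
\begin{equation}\label{series}
h=h_0-\frac1{\ln2}\sum_{j\geq2}S_j,\quad
|S_j|\leq320\,\varepsilon^2
\Big(\frac{\varepsilon}{\varepsilon_d}\Big)^{j-2},
\end{equation}
where $S_j$ is homogeneous of degree $j$ in $\Delta$ and
$S_2=\frac12\sum_\alpha\langle\Delta_\alpha^2\rangle_0/p_\alpha$.
\end{theorem}

\emph{Proof.} Put $\nu_\alpha=\Delta_\alpha/p_\alpha$ and
\[
S(z)=\sum_{l\geq2}\frac{(-z)^l}{l(l-1)}
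\sum_\alpha p_\alpha\langle\nu_\alpha^l\rangle_{z\Delta}.
\]
The function $\nu_\alpha^l$ has degree at most $ld$. By
Theorem~\ref{t2}, for $|z|<\varepsilon_d/\varepsilon$ the $l$th term is
holomorphic and has modulus at most $(25\varepsilon_d)^l/[l(l-1)]$.
Since $\varepsilon_d\leq1/576$, the sum is holomorphic in this disc and
$|S(z)|\leq320\,\varepsilon_d^2$. Its Taylor coefficients $S_j$ obey
the stated bound by the Cauchy inequalities, and $S_2$ has the stated
value. Finally, we insert
\[
(1+\nu)\ln(1+\nu)=\nu+\sum_{l\geq2}\frac{(-\nu)^l}{l(l-1)}
\]
into Eq.~\eqref{ent} and use $\overline{\Delta_\alpha}=0$. This gives
$h=h_0-S(1)/\ln2$. \eop

For a bilinear chain of order $N$, write
$\chi_\beta(r)=\delta(a_{i-r},\beta)-p_\beta$ and introduce the memory
functions by
\begin{multline*}
\Delta_\alpha=F_\alpha
+\sum_{r=1}^N\sum_\beta F_{\alpha\beta}(r)\chi_\beta(r)\\
+\sum_{r_1<r_2}^N\sum_{\beta\gamma}F_{\alpha\beta\gamma}(r_1,r_2)
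\chi_\beta(r_1)\chi_\gamma(r_2).
\end{multline*}
They become unique if we require their $p$-weighted sums over $\beta$,
and over $\gamma$, to vanish. Terms belonging to different sets of
distances are orthogonal in the Bernoulli scheme, so $S_2$ is a
weighted sum of squares of the memory functions.

The constant $F_\alpha$ is of second order. Indeed, the function
$\langle\Delta_\alpha\rangle_{z\Delta}$ is bounded by
$25\varepsilon p_\alpha$ for $|z|<\varepsilon_2/\varepsilon$, vanishes
at $z=1$, and equals $F_\alpha$ at $z=0$. The Schwarz--Pick lemma gives
$|F_\alpha|\leq25\varepsilon^2p_\alpha/\varepsilon_2$. For
$\varepsilon\leq\varepsilon_2/2$ we arrive at
\begin{multline}\label{final}
h=h_0-\frac1{2\ln2}\Big[\sum_{r=1}^N\sum_{\alpha\beta}
\frac{p_\beta}{p_\alpha}F_{\alpha\beta}^2(r)\\
+\sum_{r_1<r_2}^N\sum_{\alpha\beta\gamma}
\frac{p_\beta p_\gamma}{p_\alpha}
F_{\alpha\beta\gamma}^2(r_1,r_2)\Big]+\mathcal{R},
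\end{multline}
with $|\mathcal{R}|\leq1200\,\varepsilon^3/\varepsilon_2$. The constant
has not been optimized, but it is the same for every memory length,
alphabet and set of frequencies.

The entropy formula of Ref.~\cite{MU} for $L\geq N$ is obtained from
Eq.~\eqref{final} by the approximate substitutions $F=C/p_\beta$ and
$F=C/(p_\beta p_\gamma)$, where $C$ denotes the correlation functions
of second and third order. We have not estimated the error of these
substitutions, nor $h_L$ for $L<N$.

\appendix

\section{}

This appendix collects the models used in the text.

\textbf{Additive chain.} A strictly positive CPDF of degree one can be
written as $\lambda_0(\alpha)+\sum_r\phi_r(\alpha,a_{i-r})$, where
$\lambda_0(\alpha)>0$ is its minimum over the past and $\phi_r\geq0$.
By normalization, $\lambda_r=\sum_\alpha\phi_r(\alpha,\beta)$ does not
depend on $\beta$. Then $\delta_r\leq\lambda_r$ and
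$\sum_{r\geq1}\lambda_r<1$, so the known criterion~\eqref{dob} gives
uniqueness.

\textbf{Bilinear chain with Hadamard memory.} Let
$\mathcal{A}=\{-1,1\}$ and $p_\alpha=1/2$. Take Hadamard matrices
$H^{(j)}$ of sizes $M_j=4^j$ and positive integers $N_j$ with
$N_{j+1}\geq N_j+2M_j$. Put
\[
\Delta_\alpha=\frac{\alpha\varepsilon}{2}\sum_{j\geq1}
\frac{2^{-j}}{M_j^{3/2}}\sum_{r,s=1}^{M_j}H^{(j)}_{rs}\,
a_{i-N_j-r}\,a_{i-N_j-M_j-s}.
\]
The operator norm of $H^{(j)}$ is $M_j^{1/2}$, so
$|\Delta_\alpha|\leq\varepsilon p_\alpha$. Theorem~\ref{t2} applies for
$\varepsilon<1/576$. Each of the $2M_j$ symbols in the $j$th block has
$\delta_r=\varepsilon4^{-j}$, whence $\sum_r\delta_r=\infty$. Also
$\mathrm{var}_n\geq\varepsilon4^{-j}$ for $n\leq N_j$, and the $N_j$
may grow as fast as we please.

\textbf{Four-letter walk with feedback.} On $\{0,1,2,3\}$, let the
matrix $U$ send $1$ to $2$, send $2$ and $3$ to $3$, and send $0$ to
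$0$ or $1$ with equal probabilities. Let $V$ be its mirror image under
$a\mapsto3-a$. The stationary weights of $(1-u)V+uU$ are proportional
to $(2,t,t^2,2t^3)$, where $t=u/(1-u)$. If $f_i$ is the indicator of
$a_i\geq2$, its mean is
\[
\frac{t^2+2t^3}{2+t+t^2+2t^3}.
\]
The derivative of this mean in $u$ at $u=1/2$ is $7/3>2$.

Let $P^1$ make a step of $U$ with probability $1-8\eta$, jump to the
letter $3$ with probability $4\eta$, and choose a uniform letter with
probability $4\eta$. Let $P^0$ be its mirror image. For nondecreasing
$\phi$, both $U\phi$ and $V\phi$ are nondecreasing and
$U\phi\geq\phi\geq V\phi$. Hence Eq.~\eqref{mono} holds. For small
$\eta$, Eq.~\eqref{gain} holds at $u_0=1/2$ by continuity. Here $u_i$
has degree one, so the CPDF~\eqref{feed} is bilinear. This proves
Theorem~\ref{t3}(i).

\textbf{Binary chain with a rare letter.} Let $\mathcal{A}=\{0,1\}$ and
\[
P^u(\beta,1)=p_1+\lambda(u-1/2),\quad0<\lambda<2\min(p_0,p_1).
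\]
Let $A$ be a nondecreasing polynomial on $[0,1]$ of degree at most $d$,
with $A(0)=0$ and $A(1)=1$. Take $f_i$ to be $A$ of the mean of the
word $a_{i-n_0+1}^i$. Equation~\eqref{mono} holds for small $\eta$, and
the CPDF~\eqref{feed} has degree at most $d$ and
$|\Delta_\alpha|\leq\lambda/2$. The function $R_0(u)$ is the $n_0$th
Bernstein polynomial of $A$, evaluated at $p_1+\lambda(u-1/2)$. Thus
$R_0'(1/2)\to\lambda A'(p_1)$ as $n_0\to\infty$, and
Proposition~\ref{p1} applies for large $n_0$ provided that
\begin{equation}\label{slope}
\lambda A'(p_1)>2.
\end{equation}

Let $T_n$ be the Chebyshev polynomial, and take $A'(y)$ proportional to
$\{[1-T_n(1-2y)]^2/y\}^l$ with $l\geq2$. Then $A$ has degree at most
$2nl$. Put $y=\sin^2\theta=v/n^2$. In these variables $A'$ is
proportional to the $l$th power of $v^{-1}\sin^4n\theta$. The latter
function is at most $\min(v,1/v)$ and tends to
$W(v)=v^{-1}\sin^4\sqrt v$ as $n\to\infty$. Let $v_0>0$ be a maximum
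point of $W$, and set $\lambda=p_1=v_0/n^2$. By dominated convergence,
\[
\lim_{n\to\infty}\lambda A'(p_1)
=v_0\Big/\int_0^\infty\big[W(v)/W(v_0)\big]^l\,dv .
\]
The integral tends to zero as $l\to\infty$. Fix $l$ so that the limit
exceeds $2$, and take $n=\lfloor d/(2l)\rfloor$. This proves
Theorem~\ref{t3}(ii).

\textbf{Binary chain near the fair coin.} In the same construction
take $p_1=1/2$ and $A'(y)$ proportional to $[T_n(2y-1)/(2y-1)]^2$,
where $n$ is the largest odd integer with $2n-1\leq d$. This expression
equals $n^2$ at $y=1/2$ and is at most $\min\{n^2,(2y-1)^{-2}\}$, so its
integral is at most $2n$. Hence $A'(1/2)\geq n/2$, and $\lambda=5/n$
satisfies Eq.~\eqref{slope}. This proves Theorem~\ref{t3}(iii).

\section{}

We prove Proposition~\ref{p1} by adding feedback terms one at a time,
each with a much longer memory than the last. Every new term makes the
mean of $f$ a steeper function of $c$, and in the limit this function
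has a jump. Obtaining two phases from successive small perturbations
goes back to Refs.~\cite{BK,Lacroix}. The steepening combines a
sharp-threshold argument of Russo's type~\cite{Russo} with a comparison
of exit times in the manner of Ref.~\cite{FW}.

Define the moving average
\[
O_i^N=\frac1N\sum_{r\geq1}\Big(1-\frac1N\Big)^{r-1}f_{i-r}\in[0,1].
\]
It satisfies
\begin{equation}\label{rec}
O_{i+1}^N=O_i^N+(f_i-O_i^N)/N.
\end{equation}
A \emph{family} is the set of CPDFs $P^{u_i}(a_{i-1},\alpha)$ with
\[
u_i=c+\sum_{l=1}^j\kappa_lO_i^{N_l},\qquad
c\in J=\Big[0,\,1-\sum_{l=1}^j\kappa_l\Big],
\]
where $j\geq0$, the weights $\kappa_l>0$ and the lengths $N_l$ are
fixed.

These CPDFs are at least $\eta$ and have exponentially decaying
variations. We use the following classical result~\cite{DoF,BFG}. Such
a CPDF has a unique stationary law. The mean of a continuous function
after $n$ steps tends to its stationary mean, uniformly in the initial
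past, at a rate that depends only on the function, on $\eta$ and on the
bound for the variations. In a family the convergence is thus uniform
in $c$, and the stationary mean $R(c)$ of $f$ is continuous.

The assumptions on $P^0$, $P^1$ and $f$ also give \emph{monotonicity}.
If two chains are generated from the same uniform random numbers, the
one with the larger past and the larger $c$ stays larger. This remains
true when $c$ varies with time and with the past. In particular, $R$ is
nondecreasing.

Call a family \emph{$K$-steep} on $[y_-,y_+]\subset(0,1)$ if there are
$c_-<c_+$ in $J$ such that $R(c_\pm)=y_\pm$ and all difference
quotients of $R$ on $[c_-,c_+]$ are at least $K$. Its \emph{margin} is
the distance from $[c_-,c_+]$ to the ends of $J$.

\begin{lemma}\label{l1}
Let a family be $K$-steep on $[y_-,y_+]$, with margin at least
$\kappa>1/K$. Let $K'>0$ and $0<10\tau<y_+-y_-$. For all large $N$, the
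family obtained by adding $\kappa O_i^N$ to $u_i$ is $K'$-steep on
$[y_-+5\tau,y_+-5\tau]$, with $c_-'$ and $c_+'$ in $[c_--\kappa,c_+]$.
\end{lemma}

\emph{Proof.} Write $O_i=O_i^N$. Let $\mu_c$ be the stationary law of
the new family and $\widetilde R(c)$ its mean of $f$, which is also its
mean of $O_i$. All estimates below are uniform in the initial past and
in $c\in[c_--\kappa,c_+]$.

\emph{Step 1: one symbol has little influence.} For $i<n$ let
\[
\phi_i(\alpha)=\E\big[O_n\,\big|\,a_{-\infty}^{i-1},\,a_i=\alpha\big].
\]
This function is nondecreasing in $\alpha$. We claim that its
oscillation $\omega_i=\max\phi_i-\min\phi_i$ is at most a number
$\omega(N)$ that is independent of $i$ and $n$ and tends to zero as
$N\to\infty$.

Start two copies from pasts that differ only at time $i$. Run them
independently until they have agreed at $\ell\geq n_0$ consecutive
times. This happens within $\ell Q$ steps, except with probability at
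most $(1-\eta^\ell)^Q$. At that moment the two sequences of values of
$f$ differ in at most $\ell Q$ places.

If a common word of length $s$ is now appended, the two values of $u$
differ by at most
\[
B\vartheta^{\ell+s}+(\ell Q/N)(1-1/N)^s .
\]
Here $B$ and $\vartheta<1$ depend only on the old family. The relative
entropy of one step is at most $2/\eta$ times the square of this
difference. The relative entropy of the two entire futures is
therefore at most $B'(\vartheta^{2\ell}+\ell^2Q^2/N)$, with $B'$
independent of $\ell$, $Q$ and $N$.

By Pinsker's inequality, the futures can be coupled so that they
differ with probability at most the square root of this bound. When
they coincide, the two values of $O_n$ differ by at most $\ell Q/N$ for
every $n$. So
\[
\omega_i\leq(1-\eta^\ell)^Q
+\sqrt{B'(\vartheta^{2\ell}+\ell^2Q^2/N)}+\ell Q/N .
\]
Letting $N$, then $Q$, then $\ell$ tend to infinity proves the claim.

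\emph{Step 2: the response dominates the variance.} Start the chain
from a fixed $a_{-\infty}^0$. Differentiating the product of
conditional probabilities and using Eq.~\eqref{mono}, we get
\[
\frac{d}{dc}\E O_n=\sum_{i=1}^{n-1}
\E\big[(P^1\phi_i-P^0\phi_i)(a_{i-1})\big]
\geq\eta\sum_{i=1}^{n-1}\E\omega_i .
\]
The martingale decomposition of $O_n$ gives
\[
\mathrm{Var}\,O_n\leq\sum_i\E\omega_i^2
\leq\omega(N)\sum_i\E\omega_i .
\]
We integrate in $c$ and let $n\to\infty$. For $c_1<c_2$ this yields
\begin{equation}\label{russo}
\widetilde R(c_2)-\widetilde R(c_1)\geq\frac{\eta}{\omega(N)}
\int_{c_1}^{c_2}\mathrm{Var}_{\mu_c}(O_0)\,dc .
\end{equation}

\emph{Step 3: the drift of the average.} On $[y_-,y_+]$ put
\[
X(y)=c+\kappa y-R^{-1}(y),
\]
where $R^{-1}$ takes values in $[c_-,c_+]$. The difference quotients of
$X$ are at least $\kappa'=\kappa-1/K>0$. Fix $\sigma>0$, and let
$Z\subset[y_-,y_+-\tau]$ be an interval on which $X\geq\sigma$. We
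claim that there are $T$ and $v>0$, independent of $N$, $c$ and $Z$,
such that for large $N$
\begin{equation}\label{drift}
\E\big[O_{i+T}-O_i\,\big|\,a_{-\infty}^{i-1}\big]\geq v/N
\quad\text{if }O_i\in Z.
\end{equation}

Let $3v=\min(K\sigma/2,\tau)$. Choose $T$ so that, in the old family,
the expected average of $f$ over $T$ steps is within $v$ of its
stationary value for every past and every parameter. During $T$ steps,
$O$ changes by at most $T/N$. So for large $N$ the quantity
$c+\kappa O$ stays above
\[
c^*=\min\{R^{-1}(O_i)+\sigma/2,\,c_+\},
\]
and $R(c^*)\geq O_i+3v$. By monotonicity, the expected average of $f$
over these steps is at least $O_i+2v$. Equation~\eqref{rec} now gives
Eq.~\eqref{drift} as soon as $T/N\leq v$.

The sampled process $Y_l=NO_{i+lT}$ lies in $[0,N]$ and has increments
of modulus at most $T$. With $\lambda=v/T^2$, the process
$e^{-\lambda Y_l}$ is a supermartingale and $Y_l-vl$ is a submartingale
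as long as $Y_l/N\in Z$. Optional stopping gives two consequences.

(a) Started in $Z$ at a distance at least $\xi$ from its lower end, the
sampled average leaves $Z$ through that end with probability at most
$e^{-\lambda\xi N}$.

(b) The mean number of samples before it leaves $Z$ is at most $N/v$.

\noindent The mirror statements hold for intervals in $[y_-+\tau,y_+]$
on which $X\leq-\sigma$.

\emph{Step 4: the average avoids the middle.} Let
$I=[y_-+4\tau,y_+-4\tau]$. We show that
\begin{equation}\label{middle}
\sup_c\mu_c(O_0\in I)\to0\quad\text{as }N\to\infty.
\end{equation}
Say that the chain is \emph{trapped} at time $i$ if either
\[
O_i\geq y_+-\tau\quad\text{and}\quad X(y_+-4\tau)\geq0,
\]
or
\[
O_i\leq y_-+\tau\quad\text{and}\quad X(y_-+4\tau)\leq0.
\]

In the first case $X\geq\kappa'\tau$ on $Z=[y_+-3\tau,y_+-\tau]$. For
$O$ to reach $I$, the sampled average must enter $Z$ within $T/N$ of
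its upper end and leave through its lower end. Apply (a) and sum over
the possible entrance times. The second case is symmetric. Thus, for
large $N$, a trapped chain visits $I$ during the next $n$ steps with
probability at most $ne^{-\gamma N}$, where $\gamma>0$ does not depend
on $N$ or $c$.

Next suppose that $O_i=y\in I$ and $X(y)\geq0$; the case $X(y)<0$ is
symmetric. Then $X(y_+-4\tau)\geq0$. Fix $\xi\in(0,\tau)$ so small that
$\eta^\xi\geq e^{-\gamma/5}$. With probability at least
$\eta^{\lceil\xi N\rceil}$, the next $\lceil\xi N\rceil$ symbols all
equal $m-1$. During this time $O\leq y_+-2\tau<1-2\tau$, and $f=1$
after the first $n_0$ steps. By Eq.~\eqref{rec}, $O$ ends above
$y+\tau\xi$ when $N$ is large.

On $Z=[y+\tau\xi/2,\,y_+-\tau]$ we have $X\geq\kappa'\tau\xi/2$. By (a)
and (b), the chain is then trapped within a constant times $N$ further
steps, with probability at least $1/2$. Altogether, from any past with
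$O_i\in I$ the chain is trapped within $\Lambda N$ steps with
probability at least $e^{-\gamma N/4}$. Here $N$ is large and the
integer $\Lambda$ does not depend on $N$ or $c$.

Starting at time zero, the mean number of visits to $I$ before the
chain is first trapped is therefore at most $\Lambda Ne^{\gamma N/4}$.
Counting the visits of the stationary chain during $n$ steps, we get
\[
\mu_c(O_0\in I)\leq\Lambda Ne^{\gamma N/4}/n+ne^{-\gamma N}.
\]
The choice $n=\lceil e^{\gamma N/2}\rceil$ proves Eq.~\eqref{middle}.

\emph{Step 5: steepness.} By monotonicity,
$\widetilde R(c_--\kappa)\leq y_-$ and $\widetilde R(c_+)\geq y_+$.
Choose $c_-'<c_+'$ between these two parameters with
$\widetilde R(c_\pm')=y_\pm\mp5\tau$. For $c\in[c_-',c_+']$, the mean
of $O_0$ is at distance at least $\tau$ from the complement of $I$. By
Eq.~\eqref{middle}, its variance is at least $\tau^2/2$ for large $N$.
By Eq.~\eqref{russo}, the difference quotients of $\widetilde R$ on
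this interval are at least $\eta\tau^2/[2\omega(N)]$, which exceeds
$K'$ for large $N$. \eop

\emph{Proof of Proposition~\ref{p1}.} By Eq.~\eqref{gain}, the family
with $j=0$ is $K_0$-steep on some interval $[y_-,y_+]$, with margin
greater than $1/K_0$. Choose positive numbers $\kappa_j$, with
$\kappa_1>1/K_0$, whose sum is at most this margin. Choose $\tau_j>0$
with $10\sum_j\tau_j<y_+-y_-$. For $j=1,2,\ldots$ apply Lemma~\ref{l1}
with $\kappa=\kappa_j$, $\tau=\tau_j$ and $K'=2/\kappa_{j+1}$. The
$j$th application reduces the margin by at most $\kappa_j$, so the next
one is always possible.

The resulting parameters $c_+^{(j)}$ are nonincreasing, and
$0<c_+^{(j)}-c_-^{(j)}\leq\kappa_{j+1}/2$. Hence the CPDFs with
parameters $c_+^{(j)}$ and those with parameters $c_-^{(j)}$ converge
uniformly to one continuous CPDF of the form~\eqref{feed}. Every weak
limit point of their stationary laws is a stationary law of this CPDF.
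The two sequences give the means $y_+-5\sum_j\tau_j$ and
$y_-+5\sum_j\tau_j$ of $f$, and these are different. \eop

\end{document}
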